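\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of the Latency Bound in Time-Sensitive Networking with Credit Based Shapers and Asynchronous Traffic Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the per-flow response-time bound of Mohammadpour, Stai, Mohiuddin and Le Boudec for a Time-Sensitive Networking (TSN) port with two Credit Based Shapers (CBS). As in their model, flows are regulated, capacity is not overbooked, and credits are frozen while a leaky-bucket constrained top-priority class transmits. The proof consists of one balance equation for the credit and one observation on non-preemptive priority. The observation bounds the top-priority traffic and both credits, the second through a weighted sum of the two. No result of network calculus and no earlier credit bound is assumed. For the lower shaped class we obtain the sharper constant known since 2019. The same equation shows that the bound is tight for both classes, provided that best-effort packets are the longest, the flows can deliver their full bursts at once in two or more packets of suitable lengths, and the traffic of the other classes is not further restricted.
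\end{abstract}

\section{Introduction}
\label{sec:intro}

Time-Sensitive Networking (TSN) offers latency guarantees over Ethernet with one queue per traffic class. In the architecture studied in \cite{source}, a port serves control-data traffic (CDT), two Audio-Video Bridging (AVB) classes A and B, and best-effort (BE) traffic. Each AVB class is controlled by a Credit Based Shaper (CBS). Asynchronous Traffic Shaping, implemented by interleaved regulators \cite{specht,leboudec}, restores the traffic contract of each AVB flow at each hop. The central result of \cite{source}, its Theorem~III.2, bounds the response time of a flow at one port. The regulator and end-to-end delay bounds of that paper are deduced from it.

The proof in \cite{source} imports upper bounds on the credits from De Azua and Boyer \cite{azua}, whose argument for class B is reported in \cite{credit} to be not completely formal. A complete proof of a sharper bound is given in \cite{credit}. It follows alternating periods of transmission and waiting, and uses a bound of Daigmorte, Boyer and Zhao on the plain sum of the credits \cite{daigmorte}. Zhao et al.\ \cite[Theorem~3]{zhao} have a shorter proof. They go back to the last time at which all relevant credits were nonpositive, split the elapsed time by the activity of the line, and eliminate it between two inequalities. Timing analyses of CBS that avoid service curves were developed by Cao et al.\ \cite{cao}, for ports without CDT, and max-plus derivations by Jiang \cite{jiang}.

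The shortest complete route to the bound that we know of therefore has four stages: the credit bounds of \cite{zhao}; a bound on the CDT output, from the service curve of a priority server and min-plus deconvolution \cite{book}; a service curve for the AVB class \cite{source}; and the conversion of this curve into the start time of a packet through its pseudo-inverse \cite{source,rate,nodal}. The goal of this paper is to shorten the whole route, including the stages that \cite{source} takes from elsewhere.

To this end, we observe that the first two stages are instances of one fact. A quantity that can grow above zero only during a low-priority packet, and is nonpositive when such a packet starts, never exceeds what it gains during one packet. The class B credit is not such a quantity, because it also grows while class A transmits. The weighted sum
\[
V^A+\frac{c-I^A}{I^B}\,V^B
\]
is one, where $V^x$ and $I^x$ are the credit and idle slope of class $x$ and $c$ is the line rate. Checking the signs of its slopes takes the place of the interval analysis. The fourth stage disappears when the credit balance is read directly at the start of the packet of interest. Our contributions are the following.

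i) We prove the response-time bound from the scheduling rules alone, for both classes and both regulation types, in the model of \cite{source} with its stability conditions made explicit (Theorems~\ref{thm:service} and \ref{thm:response}(a)).

ii) We read tightness off the same balance equation, without computing a schedule. This holds for both classes when BE packets are the longest and the bursts can be realized (Theorem~\ref{thm:response}(b)), which includes the case treated in \cite{source}.

The bounds themselves are those of \cite{source} and \cite{credit}. We also take from \cite{source} the credit balance and the exclusion of the packet of interest from the count of arrivals. Our worst-case traffic adapts the scenarios of \cite{source} and \cite[Proposition~1]{credit}. Blocking by a single packet is a classical idea in priority queuing, and the weighted sum can be viewed as a pointwise form of the elimination in \cite{zhao}, which is the closest earlier argument.

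Section~\ref{sec:model} fixes the model. Section~\ref{sec:delay} states the bounds, Section~\ref{sec:example} applies them to an example, and Section~\ref{sec:conclusion} summarizes. The proofs are in the appendices.

\section{System Model}
\label{sec:model}

We consider one output port with line rate $c$ and omit node indices. At time $0$ the port is empty and the credits are zero. Finitely many packets arrive in any bounded interval. Simultaneous events may be processed in any order.

\subsection{Architecture of an Output Port}

The class based FIFO system (CBFS) of the port serves CDT, A, B and BE, in decreasing order of priority and without preemption. Each AVB class $x\in\{A,B\}$ has a FIFO queue, an idle slope $I^x>0$ and a credit $V^x$, which we take right-continuous. The class is \emph{at rest} when $V^x=0$ and it has no packet waiting or in transmission. The rules are those used in \cite[Appendix~A]{source}.

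\textbf{R1.} A class is eligible if it has a waiting packet and, in the case of an AVB class, nonnegative credit. A free line immediately starts a packet of the highest eligible class, if there is one.

\textbf{R2.} $V^x$ is constant while class $x$ is at rest and while CDT is transmitted. At other times its slope is $I^x-c$ if class $x$ is transmitting and $I^x$ if it is not.

\textbf{R3.} If class $x$ becomes empty with positive credit, the credit is reset to zero, so that the class is at rest.

The formulas of \cite{source} contain a general send slope $S^x<0$ in place of $I^x-c$. Multiplying the credit by $c/(I^x-S^x)$ reduces this to R2, and changes neither the schedule nor those formulas.

At most $b+r\tau$ bits of CDT arrive in any closed interval of length $\tau$. Here $0\le r<c$, and $b>0$ unless CDT is absent, in which case $r=b=0$. The maximum packet lengths of A, B and BE are $L^A$, $L^B$ and $L^E$, and $\bar L$ is the largest of the three.

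\subsection{Flow Regulation}
\label{subsec:regulation}

An AVB flow $f$ has packet lengths in $[M_f,L_f]$ and enters the CBFS under one of two constraints.

$\bullet$ Leaky bucket (LB): at most $b_f+r_f\tau$ bits arrive in any closed interval of length $\tau$. We put $\psi_f=M_f$.

$\bullet$ Length rate quotient (LRQ): after a packet of length $l$, the next one arrives at least $l/r_f$ later. We put $\psi_f=b_f=L_f$.

Adding up the gaps shows that, in a closed interval of length $\tau$, the packets of an LRQ flow other than the last contain at most $r_f\tau$ bits. In particular, an LRQ flow satisfies the LB inequality.

\subsection{Other Notation and Definitions}

The $n$th packet of the class under study has length $l_n$, enters the CBFS at $A_n$, starts transmission at $Q_n$, and is received by the next node at $D_n$, where
\[
T^{\mathrm{var,min}}\le D_n-Q_n-l_n/c\le T^{\mathrm{var,max}}.
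\]
Its response time is $D_n-A_n$. We write $O^x(s,t)$ and $O^H(s,t)$ for the numbers of class $x$ bits and CDT bits transmitted in $[s,t]$. The set of class $x$ flows at the port is $F^x$, and $b^{\mathrm{tot},x}=\sum_{f\in F^x}b_f$. Define
\begin{gather}
K^A=\max(L^B,L^E),\qquad K^B=L^A+\frac{cL^E}{c-I^A},\\
R^x=\frac{I^x(c-r)}{c},\qquad T^x=\frac{K^x+b+r\bar L/c}{c-r}.
\end{gather}
Throughout, we assume the stability conditions
\begin{equation}\label{eq:stable}
I^A+I^B\le c,\qquad \sum_{f\in F^x}r_f\le R^x,
\end{equation}
the second for the class under study. Both are implicit in \cite{source}: without them the permitted traffic can exceed the available capacity.

\section{Delay Bounds in TSN}
\label{sec:delay}

We first bound the time that an AVB class needs to send a given number of bits. We then deduce the response time of a flow and the end-to-end delay. All statements refer to the model of Section~\ref{sec:model}, including Eq.~\eqref{eq:stable}.

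\subsection{Service Offered by CBFS to an AVB Class}

\begin{theorem}\label{thm:service}
If class $x\in\{A,B\}$ leaves rest at time $s$ and has not returned to rest by time $t\ge s$, then
\begin{equation}\label{eq:service}
t-s\le T^x+\frac{O^x(s,t)}{R^x}.
\end{equation}
\end{theorem}
See Appendix~\ref{app:service} for the proof.

\begin{remark}
This contains the service curve of \cite[Theorem~III.1]{source}, although we do not need it. Given $t$, take $s=t$ if the class is at rest, and otherwise let $s$ be the last time it left rest. All its bits that arrived before $s$ were sent by $s$, and at least $R^x[t-s-T^x]^+$ more are sent by $t$.
\end{remark}

\subsection{Response Time in CBFS}

\begin{theorem}\label{thm:response}
Let $f$ be an LB or LRQ flow of class $x\in\{A,B\}$.

(a) The response time of every packet of $f$ is at most
\begin{equation}\label{eq:response}
S_f=T^x+\frac{b^{\mathrm{tot},x}-\psi_f}{R^x}+\frac{\psi_f}{c}+T^{\mathrm{var,max}}.
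\end{equation}

(b) Suppose that $L^E=\bar L$, $L^A>0$ and $b^{\mathrm{tot},x}>\psi_f$. Suppose also that each $g\in F^x$ can deliver exactly $b_g$ bits at one instant, with a last packet of length $\psi_f$ when $g=f$ (this is automatic for LRQ flows). Let the traffic of the other classes be restricted only by the CDT constraint and the maximum packet lengths. Then $S_f$ is the supremum of the possible response times of $f$.
\end{theorem}
See Appendix~\ref{app:response} for the proof.

\begin{remark}
For class A, Eq.~\eqref{eq:response} is the bound of \cite[Theorem~III.2]{source}. For class B, the bound stated there equals
\[
S_f+\frac{I^A\,[L^B-L^E]^+}{(c-I^A)(c-r)},
\]
so part (a) implies it for all parameters. The difference is the improvement found in \cite{credit}. It shows that the word ``tight'' in the statement of \cite{source} cannot hold unconditionally, since it fails for class B when $L^B>L^E$. The tightness proof in \cite{source} treats class A with $L^E=\bar L$, a burst of two packets and a sufficiently large $b$. It uses fluid CDT and infinitesimal time offsets, so it too describes a supremum. Part (b) covers that case.
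\end{remark}

\subsection{Interleaved Regulator and End-to-End Delay}

At the next node, the flows of $F^x$ that leave by the same output port form a set $G$ and share an interleaved regulator. This is a FIFO queue that releases its head packet into the next CBFS at the earliest time allowed by the constraint of that packet's flow. Packets reach it in order, after a processing time in $[T^{\mathrm{proc,min}},T^{\mathrm{proc,max}}]$. Each flow has the same constraint at its source and at every regulator, so the input of every CBFS is regulated. Put
\[
C=\max_{g\in G}S_g+T^{\mathrm{proc,max}}.
\]

\begin{corollary}\label{cor:e2e}
A packet of $f\in G$ spends at most $C$ between entering the CBFS and leaving the following regulator, and at most $C-M_f/c-T^{\mathrm{var,min}}-T^{\mathrm{proc,min}}$ in that regulator. If $f$ crosses ports $1,\dots,h$, each satisfying Eq.~\eqref{eq:stable}, its end-to-end delay is at most
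\begin{equation}\label{eq:e2e}
C^{(1)}+\dots+C^{(h-1)}+S_f^{(h)},
\end{equation}
where the superscripts indicate the port.
\end{corollary}
This deduction is due to \cite{source,leboudec}. Appendix~\ref{app:e2e} recalls it for completeness.

\section{Case Study}
\label{sec:example}

We use the port parameters of the case study in \cite{source}: $c=100$~Mbps, $I^A=50$~Mbps, $r=20$~Mbps, $b=4$~Kb and $L^E=2$~Kb, with no class B traffic and no variable or processing delay. Class A carries two LRQ flows $f_1$ and $f_2$ of rate $20$~Mbps, with packets of $1$~Kb and $2$~Kb. Then $R^A=40$~Mbps, $T^A=80~\mu$s and
\[
S_{f_1}=80+50+10=140~\mu\text{s},
\]
as in \cite{source}. By Theorem~\ref{thm:response}(b), this value is tight.

Now let $f_1$ cross five such ports and share each with a different flow like $f_2$, which leaves its path at the next node. Eq.~\eqref{eq:e2e} gives $700~\mu$s. To approach this value, let every class A flow send a single packet, which no regulator delays. At each port, use the traffic of Appendix~\ref{app:response}, shifted so that its time $s$ is the arrival time of the packet of $f_1$.

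\section{Conclusion}
\label{sec:conclusion}

When credits are frozen during CDT, the start time of an AVB packet is determined by the data of its class ahead of it, the CDT served meanwhile, and the credit at that time. Regulation bounds the first quantity, and one observation about a single blocking packet bounds the other two. This proves the response-time bound of \cite{source}. Under the conditions of Theorem~\ref{thm:response}(b), all three quantities approach their bounds together, which proves tightness.

\appendices

\section{Proof of Theorem \ref{thm:service}}\label{app:service}

\begin{proof}
The credit is zero at $s$ and is not reset up to $t$, since a reset puts the class at rest. By R2,
\[
V^x(t)=I^x\Big(t-s-\frac{O^H(s,t)}{c}\Big)-O^x(s,t).
\]
Equivalently,
\begin{equation}\label{eq:balance}
\begin{split}
t-s={}&\frac{O^x(s,t)}{R^x}+\frac{cV^x(t)/I^x}{c-r}\\
&+\frac{O^H(s,t)-r(t-s)}{c-r}.
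\end{split}
\end{equation}
By Lemma~\ref{lem:one} below, the last two terms add up to at most $T^x$.
\end{proof}

\begin{lemma}\label{lem:one}
For all $0\le s\le t$ and $x\in\{A,B\}$,
\[
O^H(s,t)-r(t-s)\le b+\frac{r\bar L}{c},\qquad V^x(t)\le\frac{I^xK^x}{c}.
\]
\end{lemma}

\begin{proof}
We begin with an observation. Call some classes \emph{low}, let $L$ bound their packet lengths, and let $a\ge0$. Let $\Phi$ be right-continuous and piecewise linear on $[0,t]$, with no upward jumps. Suppose that

(i) $\Phi\le0$ at time $0$, whenever the line is idle, and whenever a low packet starts;

(ii) the slope of $\Phi$ is at most $a$ during low packets and at most $0$ during other packets.

\noindent Then $\Phi\le aL/c$, by induction over the successive idle periods and transmissions. Indeed, in an idle period $\Phi\le0$. During a low packet, $\Phi$ starts at or below $0$ and gains at most $aL/c$. During any other packet, it cannot rise above the value it already had.

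Put $\kappa=(c-I^A)/I^B$, so that $I^A+\kappa I^B=c$, and $\kappa\ge1$ by Eq.~\eqref{eq:stable}. We apply the observation to
\begin{align*}
\Phi_H(u)&=O^H(u,t)-r(t-u)-b,\\
\Phi_A(u)&=V^A(u),\\
\Phi_B(u)&=V^A(u)+\kappa V^B(u),
\end{align*}
taking as low the classes below CDT, below A and below B, respectively. The only jumps are resets, which go downward.

Consider an instant $u$ listed in (i). For $\Phi_H$, R1 shows that no CDT that arrived before $u$ is still in the port. All bits counted by $O^H(u,t)$ therefore arrive in $[u,t]$, and $\Phi_H(u)\le0$. For $\Phi_A$ and $\Phi_B$, each credit involved is nonpositive at $u$: a class with positive credit is nonempty by R2 and R3, so R1 would have given it precedence. Thus (i) holds.

The definition of $O^H$ and R2 give the following upper bounds on the slopes, according to the class in transmission. They establish (ii), and the last column is the resulting bound on $\Phi$.
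\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc|c}
 & \text{CDT} & \text{A} & \text{B} & \text{BE} & aL/c\\ \hline
\Phi_H & r-c & r & r & r & r\bar L/c\\
\Phi_A & 0 & I^A-c & I^A & I^A & I^AK^A/c\\
\Phi_B & 0 & 0 & c-\kappa c & c & L^E
\end{array}
\]
The first two rows are the claims for CDT and class A. Apart from resets to zero, $V^A$ decreases only during class A packets, which start with $V^A\ge0$. Hence $V^A\ge-(c-I^A)L^A/c$, and the third row gives
\[
V^B\le\frac{L^E+(c-I^A)L^A/c}{\kappa}=\frac{I^BK^B}{c}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:response}}\label{app:response}

\begin{proof}[Proof of (a)]
Let packet $n$ belong to $f$. Let $m\le n$ be the largest index such that packet $m$ finds class $x$ at rest on arrival; packet $1$ does. Put $s=A_m$ and $W=l_m+\dots+l_{n-1}$. A class leaves rest only through an arrival, so class $x$ does not return to rest before packet $n$ starts. From $s$ until then it sends only packets $m,\dots,n-1$. Theorem~\ref{thm:service} gives $t-s\le T^x+W/R^x$ for every finite $t\in[s,Q_n]$. Hence $Q_n$ is finite and
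\begin{equation}\label{eq:start}
Q_n-s\le T^x+W/R^x.
\end{equation}

Packets $m,\dots,n$ arrive in $[s,A_n]$. By Section~\ref{subsec:regulation}, a flow $g\neq f$ contributes at most $b_g+r_g(A_n-s)$ to $W$. Since $W$ excludes packet $n$, flow $f$ contributes at most $b_f-p+r_f(A_n-s)$, where $p=l_n$ for LB and $p=L_f$ for LRQ. By Eq.~\eqref{eq:stable},
\[
W\le b^{\mathrm{tot},x}-p+R^x(A_n-s).
\]
Insert this in Eq.~\eqref{eq:start} and use $l_n\le p$ to get
\[
D_n-A_n\le T^x+\frac{b^{\mathrm{tot},x}-p}{R^x}+\frac pc+T^{\mathrm{var,max}}.
\]
The right side is at most $S_f$, because $p\ge\psi_f$ and $R^x<c$.
\end{proof}

\begin{proof}[Proof of (b)]
We make both bounds of Lemma~\ref{lem:one} nearly exact at $t=Q_n$. Put $s=L^E/c$ and take $0<\varepsilon<s$ with $r\varepsilon\le b$. Consider the following arrivals, omitting packets of length zero.

$\bullet$ A BE packet of length $L^E$ arrives at time $0$.

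$\bullet$ CDT brings $b$ bits at time $\varepsilon$ and $r\varepsilon$ bits at each of the times $2\varepsilon,3\varepsilon,\dots$. This respects its constraint, as $r\varepsilon\le b$.

$\bullet$ At time $s$, class $x$ receives $b^{\mathrm{tot},x}$ bits. The last packet, number $n$, belongs to $f$ and has length $\psi_f$. By hypothesis, $n\ge2$.

With this traffic, $V^x$ rises only while the line is idle, so it is never positive. It is therefore negative when packet $n-1$ ends, and it climbs back to zero before packet $n$ starts. During this climb, choose an instant $u$ inside an idle period with $-I^x\varepsilon\le V^x(u)<0$. Add a BE packet of length $L^E$ that arrives at $u$, and hence starts at $u$.

If $x=B$, also add a class A burst at time $u+\varepsilon$, made of packets of total length $y=I^A(L^E-c\varepsilon)/(c-I^A)$ followed by one packet of length $L^A$. When the BE packet ends, $V^A=I^A(L^E/c-\varepsilon)$, and sending $y$ bits brings this credit exactly to zero. So the whole burst precedes packet $n$.

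Between $u$ and $Q_n$, the line thus carries $L^E=K^A$ non-CDT bits if $x=A$, and $L^E+y+L^A=K^B-O(\varepsilon)$ such bits if $x=B$. Each of them adds $I^x/c$ to $V^x$, which does not decrease in this interval. Therefore
\begin{equation}\label{eq:low1}
cV^x(Q_n)/I^x\ge K^x-O(\varepsilon).
\end{equation}
No CDT is sent before $s$, and all CDT that arrives before $Q_n$ is sent by $Q_n$. This amounts to at least $b+r(Q_n-2\varepsilon)$ bits. Since $s=\bar L/c$,
\begin{equation}\label{eq:low2}
O^H(s,Q_n)-r(Q_n-s)\ge b+r\bar L/c-2r\varepsilon.
\end{equation}
Finally, $A_n=s$ and $O^x(s,Q_n)=b^{\mathrm{tot},x}-\psi_f$. Substituting Eqs.~\eqref{eq:low1} and \eqref{eq:low2} in Eq.~\eqref{eq:balance} gives
\[
Q_n-A_n\ge T^x+\frac{b^{\mathrm{tot},x}-\psi_f}{R^x}-O(\varepsilon).
\]
Take $D_n-Q_n=\psi_f/c+T^{\mathrm{var,max}}$ and let $\varepsilon\to0$.
\end{proof}

\section{Proof of Corollary \ref{cor:e2e}}\label{app:e2e}

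\begin{proof}
We follow \cite[Theorem~5]{leboudec}. Number the packets of the flows in $G$ in order of arrival at the CBFS, and let $E_n$ be the time at which the regulator releases packet $n$. Assume that $E_k\le A_k+C$ for all $k<n$. By time $A_n+C$ these packets have left, and packet $n$ has reached the regulator by Theorem~\ref{thm:response}(a). A release at that time would follow that of each earlier packet $k$ by $A_n+C-E_k\ge A_n-A_k$. The LB and LRQ constraints are lower bounds on such separations, and the arrival times satisfy them. The release is therefore allowed, and $E_n\le A_n+C$ follows by induction.

A packet of $f$ needs at least $M_f/c+T^{\mathrm{var,min}}+T^{\mathrm{proc,min}}$ to reach the regulator, which gives the second claim. Its release time is its arrival time at the next CBFS. Adding the first claim over ports $1,\dots,h-1$ to Theorem~\ref{thm:response}(a) at port $h$ gives Eq.~\eqref{eq:e2e}.
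\end{proof}

\end{document}
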